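# Limits of bounded influence for projection-pursuit principal values of functional data

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G35, 62H25

*Keywords:* Contamination bias; Elliptical distribution; Functional principal component; Influence function; Smoothing

**Abstract.** Bali and Boente (2015) showed that, at elliptical distributions, raw projection-pursuit principal values inherit the bounded influence function of the scale. This paper determines how far that property extends. For smooth bounded-influence scales and non-degenerate maxima, we prove a dichotomy. Either a principal direction is a critical point of the scale on the whole unit sphere, or its principal value has unbounded influence and a point mass $\epsilon$ can move it by order $\sqrt\epsilon$. Hence penalizing the scale destroys bounded influence even at Gaussian processes, unless the smoothed direction is an eigenfunction of the covariance operator. For the first principal value, elliptical laws and the bisquare scale, we obtain the exact coefficient of $\sqrt\epsilon$ and an identity linking it to the smoothing bias. Without a penalty, in dimension at least three, a later principal value has bounded influence at all invertible linear images with non-degenerate maxima if and only if the squared scale is a quadratic form.

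## 1. Introduction

Projection-pursuit principal components, introduced by Li and Chen [11], successively maximize a robust scale of the projected data. Croux and Ruiz-Gazen [4] computed their influence functions at elliptical distributions, and Cui et al. [5] obtained their asymptotic distribution. For functional data, Bali et al. [2] combined the method with the roughness penalties of Rice and Silverman [15] and Silverman [16].

Bali and Boente [1] derived the influence functions in Hilbert space, and Kalogridis and Van Aelst [9] used them in functional regression. According to [1], the raw directions have unbounded influence at elliptical laws, whereas their principal values have bounded influence. That paper also treats the directions obtained by penalizing the scale, and gives an example in which smoothing makes them more stable. It defines the smoothed principal values but does not compute their influence.

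We ask whether bounded influence survives smoothing, and whether it survives the removal of ellipticity. Under smoothness and non-degeneracy conditions, a single criterion answers both questions. When it fails, the largest effect of a point mass $\epsilon$ has exact order $\sqrt\epsilon$.

For smoothing, the loss can be computed. Let $\lambda(\rho)$ be the first principal value with smoothing parameter $\rho$, at an elliptical law and for the bisquare scale. If the maximum is non-degenerate, the largest effect is
$$\{1+o(1)\}\Big\{-\gamma\,\epsilon\,\rho\,\frac{d}{d\rho}\lambda^2(\rho)\Big\}^{1/2}+O(\epsilon),$$
with an explicit constant $\gamma$. So any smoothing bias in this value comes with a loss of resistance. The example in [1] is exceptional, because there the penalty and the scatter operator share their eigenfunctions.

Some ingredients have precedents. The recursive linearization in Theorem 3.1 parallels the finite-dimensional, unpenalized one in [5], and the quadratic-growth argument is standard in perturbed optimization [3]. Square-root bias is familiar for estimators with unbounded influence in regression [7,17]. Smoothing bias for the classical estimator was studied in [13]. Theorem 3.3 rests on the idea, going back to Blaschke, that symmetric orthogonality characterizes inner products in dimension at least three (see [8,12]). We prove the smooth version we need, since a robust scale need not be convex. To our knowledge, the dichotomy, the exact coefficient and the resulting characterizations are new.

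Section 2 gives the definitions and assumptions. Section 3 states the dichotomy and its two consequences. Section 4 gives sharper results for $M$-scales, including a sample version, and Section 5 concludes. The main proofs are in the Appendix.

## 2. Preliminaries

### 2.1. The functionals

Let $\mathcal H$ be a real separable Hilbert space of dimension at least two. Let $\lceil\cdot,\cdot\rceil$ be a non-negative symmetric bilinear form on a dense subspace $\mathcal H_S$, and put $L(\alpha)=\lceil\alpha,\alpha\rceil$. For $\rho>0$, let $\mathcal H_\rho$ be $\mathcal H_S$ with the norm $\|\alpha\|_\rho^2=\|\alpha\|^2+\rho L(\alpha)$. We assume it is complete and compactly embedded in $\mathcal H$. The *standard penalty* is $L(\alpha)=\int_0^1(\alpha'')^2$ on the Sobolev space $H^2(0,1)\subset L^2(0,1)$. In the raw case $\rho=0$, we put $\mathcal H_0=\mathcal H$ and omit all terms containing $\rho$.

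Let $\sigma_R$ be a scale equivariant functional, and let $P[\alpha]$ be the law of $\langle\alpha,X\rangle$ when $X\sim P$. Put
$$f(\alpha)=\sigma_R^2(P[\alpha]),\qquad F=f-\rho L .$$
As in [1,2], the direction $\phi_j=\phi_j(P)$ maximizes $F$ over the $\alpha\in\mathcal H_\rho$ with $\|\alpha\|=1$ that are orthogonal to $\phi_1,\dots,\phi_{j-1}$. The principal value is $\lambda_j=\lambda_j(P)=f(\phi_j)$. Orthogonality always refers to $\mathcal H$.

With $P_{x,\epsilon}=(1-\epsilon)P+\epsilon\delta_x$, the influence function $\mathrm{IF}(x;T,P)$ is the right derivative of $T(P_{x,\epsilon})$ at $\epsilon=0$. We also study
$$b_k(\epsilon;P)=\sup_{x\in\mathcal H}|\lambda_k(P_{x,\epsilon})-\lambda_k(P)| .$$
Perturbed directions are given the sign closest to $\phi_j$. All results hold for any choice among multiple maximizers. We write $a\asymp b$ when $a/b$ lies between two positive constants.

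### 2.2. Assumptions on the scale

Put $\Upsilon(\epsilon,\alpha,y)=\sigma_R^2((1-\epsilon)P[\alpha]+\epsilon\delta_y)$ and $I(\alpha,y)=\partial_\epsilon\Upsilon(0,\alpha,y)$.

* **(A1)** $f(\alpha)>0$ for $\alpha\ne0$, and $\Upsilon(\epsilon,\cdot,\cdot)$ is weakly sequentially continuous for all small $\epsilon\ge0$.
* **(A2)** As $\epsilon\to0$, $\Upsilon(\epsilon,\alpha,y)-f(\alpha)\to0$ uniformly over $\|\alpha\|\le1$ and $y\in\mathbb R$. The difference is $O(\epsilon)$ uniformly over $y$ and over $\alpha$ near any given non-zero point.
* **(A3)** For $\alpha\ne0$, $\Upsilon$ is twice continuously Fréchet differentiable near each $(0,\alpha,y)$, and $I(\alpha,\cdot)$ is not constant.

By (A1), the maxima are attained and $f$ is bounded and uniformly continuous on balls. By (A2), $I(\alpha,\cdot)$ is bounded. Lemma 4.1 verifies the assumptions for $M$-scales.

Write $N=\nabla f/2$, and let $H(\alpha)$ be the derivative of $N$ at $\alpha$. Homogeneity gives $\langle N(\alpha),\alpha\rangle=f(\alpha)$.

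### 2.3. Regular distributions

Let $\mu_j=F(\phi_j)$ and $W_j=\mathcal H_\rho\cap\{\phi_1,\dots,\phi_j\}^\perp$.

**Definition 1.** The law $P$ is *$k$-regular* if there is $c>0$ such that
$$F(s\phi_j+v)\le\mu_j\|s\phi_j+v\|^2-c\|v\|_\rho^2\qquad(j\le k,\ s\in\mathbb R,\ v\in W_j).\tag{1}$$

This generalizes the usual eigenvalue gap condition. If $P$ is elliptical, $P=\mathcal E(0,\Gamma)$, then $\langle\alpha,X\rangle$ is distributed as $\langle\alpha,\Gamma\alpha\rangle^{1/2}Z$ for a fixed $Z\sim F_0$ [1, Lemma 2.1]. We normalize so that $\sigma_R(F_0)=1$, which gives $f(\alpha)=\langle\alpha,\Gamma\alpha\rangle$. Then $F$ is the form of a self-adjoint operator $T_\rho$ with eigenbasis $(\phi_j)$ and eigenvalues $(\mu_j)$, and $k$-regularity means $\mu_1>\dots>\mu_{k+1}$. By the min–max principle and the density of $\mathcal H_S$, each $\mu_j$ is continuous in $\rho\ge0$.

For a general $k$-regular law, define
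$$c_{ji}=\langle N(\phi_j),\phi_i\rangle-\rho\lceil\phi_j,\phi_i\rceil,\qquad \mathcal B_j(u,v)=\mu_j\langle u,v\rangle-\langle H(\phi_j)u,v\rangle+\rho\lceil u,v\rceil .$$
Note that $c_{jj}=\mu_j$. Expanding (1) gives $\mathcal B_j(v,v)\ge c\|v\|_\rho^2$ on $W_j$. Given $e_1,\dots,e_k\in\mathcal H$, consider the equations
$$\langle u_j,\phi_i\rangle=-\langle u_i,\phi_j\rangle\quad(i\le j),\qquad \mathcal B_j(u_j,v)=\Big\langle e_j-\sum_{i<j}c_{ji}u_i,\,v\Big\rangle\quad(v\in W_j).\tag{2}$$
By the Lax–Milgram lemma, they successively determine $u_j=U_j(e_1,\dots,e_j)\in\mathcal H_\rho$, and each $U_j$ is linear and bounded.

## 3. Influence function

### 3.1. A dichotomy for the principal values

Define the residual
$$r_k=N(\phi_k)-\lambda_k\phi_k .$$
It is orthogonal to $\phi_k$. It vanishes exactly when $\phi_k$ is a critical point of $f$ on the whole unit sphere.

**Theorem 3.1.** *Let $\rho\ge0$, assume (A1)–(A3), and let $P$ be $k$-regular. Put $x_j=\langle x,\phi_j\rangle$ and $e_j=\frac12\{\nabla_\alpha I(\phi_j,x_j)+\partial_yI(\phi_j,x_j)\,x\}$. Then the influence functions exist, $\mathrm{IF}(x;\phi_k,P)=U_k(e_1,\dots,e_k)$, and*
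$$\mathrm{IF}(x;\lambda_k,P)=I(\phi_k,x_k)+2\langle r_k,\mathrm{IF}(x;\phi_k,P)\rangle.\tag{3}$$

**Theorem 3.2.** *Under the same assumptions, the following hold as $\epsilon\to0$.*

*(a) If $r_k=0$, then $\mathrm{IF}(\cdot;\lambda_k,P)$ is bounded and $b_k(\epsilon;P)=O(\epsilon)$.*

*(b) If $r_k\ne0$, then $\mathrm{IF}(\cdot;\lambda_k,P)$ is unbounded and $b_k(\epsilon;P)\asymp\sqrt\epsilon$.*

The first raw principal value always falls under (a). So do all raw principal values at elliptical laws, which is the case treated in [1].

### 3.2. Penalized principal values at elliptical distributions

At an elliptical law, $N(\alpha)=\Gamma\alpha$. Theorem 3.2 therefore gives the following.

**Corollary 3.1.** *Let $P=\mathcal E(0,\Gamma)$ satisfy (A1)–(A3) and be $k$-regular for a given $\rho>0$. The smoothed value $\lambda_k$ has bounded influence if and only if the smoothed direction $\phi_k$ is an eigenfunction of $\Gamma$. Otherwise $b_k(\epsilon;P)\asymp\sqrt\epsilon$.*

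**Example 3.1.** Take the standard penalty. Let $X$ be Brownian motion, or the Ornstein–Uhlenbeck process of simulation model (a) in [1]. In both cases, every eigenfunction of $\Gamma$ satisfies $\phi''=-\omega^2\phi$ with $\omega>0$.

If $\phi$ were also an eigenfunction of $T_\rho$, then $v\mapsto\lceil\phi,v\rceil$ would be a multiple of $v\mapsto\langle\phi,v\rangle$ on $H^2(0,1)$. Integration by parts would give $\phi''(0)=\phi'''(0)=0$. Hence $\phi(0)=\phi'(0)=0$, and so $\phi=0$.

Thus, for every $k$ and every scale satisfying (A1)–(A3), the influence of $\lambda_k$ is unbounded at each $\rho>0$ for which $P$ is $k$-regular. This includes all small $\rho>0$, because the eigenvalues of $\Gamma$ are simple.

**Remark 3.1.** At elliptical laws, $c_{ji}=0$ for $i<j$ and (2) can be solved explicitly. Let $\mathrm{IF}_0=\mathrm{IF}(\cdot;\sigma_R,F_0)$, let $\mathrm{DIF}_0$ be its derivative, and put $t_j=x_j/\sqrt{\lambda_j}$. Then
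$$e_j=\sqrt{\lambda_j}\,\mathrm{DIF}_0(t_j)\,x+\{2\,\mathrm{IF}_0(t_j)-t_j\mathrm{DIF}_0(t_j)\}\Gamma\phi_j,$$
$$\mathrm{IF}(x;\phi_k,P)=\sum_{j>k}\frac{\langle e_k,\phi_j\rangle}{\mu_k-\mu_j}\phi_j+\sum_{j<k}\frac{\langle e_j,\phi_k\rangle}{\mu_k-\mu_j}\phi_j .$$
This replaces the implicit equation (9) of [1]. For $k=1$, the denominators are $\lambda_1-\lambda_j+\rho\{L(\phi_j)-L(\phi_1)\}$. Formula (10) of [1] has $2L(\phi_1)$ in place of $L(\phi_1)$. The factor 2 cannot occur, since adding a multiple of $\|\alpha\|^2$ to $L$ leaves the directions unchanged.

### 3.3. Raw principal values beyond elliptical distributions

For a bounded invertible operator $A$, let $P_A$ be the law of $AX$. It inherits (A1)–(A3) from $P$. Elliptical families are closed under these maps, and the next result identifies all other families closed under them on which bounded influence persists.

**Theorem 3.3.** *Let $\rho=0$, $k\ge2$ and $\dim\mathcal H\ge\max(3,k)$, and assume (A1)–(A3). The following are equivalent.*

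*(a) $\mathrm{IF}(\cdot;\lambda_k,P_A)$ is bounded for every $A$ such that $P_A$ is $k$-regular.*

*(b) $f(\alpha)=\langle\alpha,\Gamma\alpha\rangle$ for some bounded self-adjoint operator $\Gamma$.*

*If they fail, then $b_k(\epsilon;P_A)\asymp\sqrt\epsilon$ at some $k$-regular $P_A$.*

Example 4.2 shows that dimension three is needed.

## 4. Results for $M$-scale based estimators

Call $\chi$ a *score* if it is even and $C^2$, $\chi(0)=0$, $\chi'>0$ on some interval $(0,c_\chi)$, and $\chi=1$ on $[c_\chi,\infty)$. An example is the bisquare, $\chi(y)=1-(1-y^2/c_\chi^2)_+^3$. We take the centre to be known and equal to zero. The $M$-scale of $Y$ is $\sup\{s>0:\mathbb E\chi(Y/s)\ge1/2\}$, with $\sup\emptyset=0$.

**Lemma 4.1.** *Suppose $\mathbb P(\langle\alpha,X\rangle=0)=0$ for all $\alpha\ne0$. Suppose also that $\mathbb E\|X\|^2<\infty$, or that $\langle\alpha,X\rangle$ is distributed as $\nu(\alpha)Z$ with $\nu$ positive and $C^2$ off the origin. Then every $M$-scale satisfies (A1)–(A3).*

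### 4.1. The exact cost of smoothing

Write $\lambda(\rho)$ for the first principal value as a function of $\rho$.

**Theorem 4.1.** *Let $P=\mathcal E(0,\Gamma)$, with $\Gamma$ injective and $F_0(\{0\})=0$. Use an $M$-scale with $\sigma_R(F_0)=1$ for which $u\mapsto\chi(\sqrt u)$ is strictly concave on $[0,c_\chi^2]$. Suppose $\mu_1>\mu_2$ for all $\rho\in[0,\rho_0]$. Put*
$$\gamma=\max_t\,t\,\mathrm{DIF}_0(t),\qquad \kappa(\rho)=\Big\{-\gamma\rho\,\frac{d}{d\rho}\lambda^2(\rho)\Big\}^{1/2},\qquad\kappa(0)=0 .$$
*Then, as $\epsilon\to0$ and uniformly over $\rho\in[0,\rho_0]$,*
$$b_1(\epsilon;P)=\{1+o(1)\}\kappa(\rho)\sqrt\epsilon+O(\epsilon)\qquad\text{and}\qquad b_1(\epsilon;P)\asymp\epsilon+\kappa(\rho)\sqrt\epsilon .\tag{4}$$
*Moreover,*
$$\int_0^\rho\kappa^2(t)\,\frac{dt}t=\gamma\,\{\lambda^2(0)-\lambda^2(\rho)\}.\tag{5}$$

The bisquare satisfies the concavity condition, with $\gamma=8/\{9\,\mathbb E[Z\chi'(Z)]\}$. When $\kappa(\rho)>0$, the proof exhibits an asymptotically worst outlier. It is a multiple of $r_1$, with norm of order $\epsilon^{-1/2}$ for fixed $\rho$.

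Since (4) is uniform, it also covers smoothing parameters that tend to zero, as consistency requires.

**Proposition 4.1.** *For Brownian motion, the standard penalty and a scale as in Theorem 4.1, uniformly over small $\epsilon>0$ and $\rho\ge0$,*
$$b_1(\epsilon;P)\asymp\epsilon+\rho^{5/8}\sqrt\epsilon .$$

Thus, with $\epsilon=1/n$ and $\rho_n\to0$, the largest effect on the functional is $O(1/n)$ if and only if $\rho_n=O(n^{-4/5})$.

### 4.2. A characterization of elliptical distributions

**Theorem 4.2.** *Let $\rho=0$, $k\ge2$ and $\dim\mathcal H\ge\max(3,k)$. Let $P$ be symmetric about zero, with $\mathbb E\|X\|^2<\infty$ and $\mathbb P(\langle\alpha,X\rangle=0)=0$ for $\alpha\ne0$. Then property (a) of Theorem 3.3 holds for every $M$-scale if and only if $P$ is elliptical.*

**Example 4.1.** For the bisquare, (a) fails at every mixture $pN(0,\Gamma_1)+(1-p)N(0,\Gamma_2)$ with $0<p<1$ and injective, non-proportional covariances.

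To see this, diagonalize the forms $Q_i(\alpha)=\langle\alpha,\Gamma_i\alpha\rangle$ simultaneously on a plane where they are not proportional. There $f$ is even in each coordinate, so it is diagonal if it is quadratic. As $\alpha$ runs over the ellipse $f=1$, the pair $(Q_1,Q_2)$ would then trace a segment on which
$$p\,g(Q_1)+(1-p)\,g(Q_2)=1/2,\qquad g(v)=\mathbb E\chi(\sqrt v\,Z),\quad Z\sim N(0,1).$$
This is impossible, because $g$ is strictly concave.

**Example 4.2.** Theorem 3.3 fails in $\mathbb R^2$. We use Radon's construction (see [12]). Let $\nu_0$ be a smooth norm that is a small non-zero $C^2$ perturbation of the Euclidean norm, supported at angles in $(\pi/6,\pi/3)$ modulo $\pi$. Let $\nu_0^*$ be its dual norm, and let $\alpha^\perp$ denote the rotation of $\alpha$ by $\pi/2$. Put $\nu=\nu_0$ in the first and third quadrants and $\nu(\alpha)=\nu_0^*(\alpha^\perp)$ elsewhere.

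Both pieces are Euclidean near the axes, so $\nu$ is a smooth non-Euclidean norm. Since $\nabla\nu_0^*(\nabla\nu_0(\beta))$ is parallel to $\beta$, the relation $\langle\nabla\nu(\beta),\xi\rangle=0$ is symmetric in $\beta$ and $\xi$.

For every norm $\nu$ on $\mathbb R^2$, $e^{-\nu}$ is a characteristic function [6]. The corresponding bivariate Cauchy law satisfies Lemma 4.1, and $f$ is proportional to $\nu^2$. The symmetry of the relation gives $r_2=0$ at every $P_A$, although $f$ is not quadratic.

### 4.3. The effect of one observation

Let $\widehat\lambda_k$ denote the functional evaluated at the empirical distribution.

**Theorem 4.3.** *Fix $\rho\ge0$ and an $M$-scale. Let $X_1,X_2,\dots$ be i.i.d. from a $k$-regular law with $\mathbb E\|X\|^2<\infty$ and $\mathbb P(\langle\alpha,X\rangle=0)=0$ for $\alpha\ne0$. Almost surely,*
$$\sqrt n\,\sup_x\big|\widehat\lambda_k(X_1,\dots,X_n,x)-\widehat\lambda_k(X_1,\dots,X_n)\big|$$
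*tends to zero if $r_k=0$. If $r_k\ne0$, it almost surely has a positive lower limit and a finite upper limit.*

## 5. Conclusions

Under our assumptions, bounded influence of a principal value is equivalent to the equation $r_k=0$. At elliptical laws, penalizing the scale preserves this equation only when the smoothed direction remains an eigenfunction of $\Gamma$. For later raw values in dimension at least three, it holds at all regular linear images only when the squared scale is quadratic.

This distinguishes the three smoothing methods of [2]. Sieves give the raw functional on a subspace. Penalizing the norm, with directions normalized in that norm, gives the raw functional for another inner product. Both preserve ellipticity, so Theorem 3.2(a) applies to them when the relevant eigenvalues are distinct. Of the three, only the scale penalty loses bounded influence at such laws.

Our assumptions exclude non-smooth scales such as the MAD. The exact coefficient is established only for $k=1$, and the sample result only for fixed $\rho$.

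## Appendix

### A.1. A perturbation lemma

In A.1 and A.2, $P$ is $k$-regular and satisfies (A1)–(A3). To cover samples, we let the uncontaminated law vary. Let $0<\epsilon_n\to0$. Let $P_n$ be laws, with associated $\Upsilon_n,f_n,F_n,N_n$, for which all maxima below are attained. Assume the following for $j\le k$.

* **(C1)** $f_n(\alpha)$ and $\Upsilon_n(\epsilon_n,\alpha,y)$ tend to $f(\alpha)$ uniformly over $\|\alpha\|=1$ and $y\in\mathbb R$.
* **(C2)** $\Upsilon_n(\epsilon_n,\alpha_n,y_n)-f_n(\alpha_n)=O(\epsilon_n)$ whenever $\alpha_n\to\phi_j$, for arbitrary $y_n$.
* **(C3)** Each $(0,\phi_j,y)$ has a neighbourhood on which $\Upsilon_n$ is $C^2$ for large $n$. Along any sequence tending to that point, its derivatives of order at most two tend to those of $\Upsilon$.

The constant sequence $P_n=P$ satisfies these conditions.

**Lemma A.1.** *Let $x^{(n)}\in\mathcal H$ be arbitrary and put $\widetilde P_n=(1-\epsilon_n)P_n+\epsilon_n\delta_{x^{(n)}}$. Write $a_j=\phi_j(P_n)$, $\tilde a_j=a_j+h_j=\phi_j(\widetilde P_n)$ and $\Delta_n=\lambda_k(\widetilde P_n)-\lambda_k(P_n)$.*

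*(i) For $j\le k$, $a_j\to\phi_j$ in $\mathcal H_\rho$ and $\|h_j\|_\rho=O(\sqrt{\epsilon_n})$.*

*(ii) $\Delta_n=2\langle r_{k,n},h_k\rangle+O(\epsilon_n)$, where $r_{k,n}=N_n(a_k)-f_n(a_k)a_k\to r_k$.*

*(iii) Let $m\le k$. Suppose $\delta_n=\epsilon_n(1+\|x^{(n)}\|)\to0$ and $\langle x^{(n)},\tilde a_j\rangle\to y_j$ for $j\le m$. Then, for $j\le m$,*
$$h_j=\epsilon_nU_j(e_1,\dots,e_j)+o(\delta_n),\qquad 2e_i=\nabla_\alpha I(\phi_i,y_i)+\partial_yI(\phi_i,y_i)\,x^{(n)} .$$

Since $x^{(n)}$ is arbitrary, the bounds in (i) and (ii) are uniform in the contaminating point.

**Proof.** (i) We first prove convergence, by induction on $j$. The normalized projection of $\phi_j$ onto $\{a_1,\dots,a_{j-1}\}^\perp$ tends to $\phi_j$ in $\mathcal H_\rho$. By (C1), $\liminf F(a_j)\ge\mu_j$, and in particular $\|a_j\|_\rho$ is bounded.

Write $a_j=p+s\phi_j+v$, with $p\in\operatorname{span}(\phi_1,\dots,\phi_{j-1})$ and $v\in W_j$. Orthogonality to the earlier $a_i$ gives $p\to0$, so $F(s\phi_j+v)-F(a_j)\to0$. Now (1) yields $\|v\|_\rho\to0$, and hence $a_j\to\phi_j$. The same argument applies to $\tilde a_j$.

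The Lagrange condition for $a_j$ is
$$\langle N_n(a_j),v\rangle-\rho\lceil a_j,v\rceil=\sum_{i\le j}c^n_{ji}\langle a_i,v\rangle\qquad(v\in\mathcal H_\rho),\tag{A.1}$$
where $c^n_{ji}\to c_{ji}$. Since both systems are orthonormal,
$$\langle h_j,\phi_i\rangle+\langle h_i,\phi_j\rangle=o(\|h_i\|+\|h_j\|)\qquad(i\le j).\tag{A.2}$$

Put $\eta=\sum_{i<j}\|h_i\|_\rho$. Suppose $h\to0$ and $a_j+h$ is a unit vector orthogonal to $\tilde a_1,\dots,\tilde a_{j-1}$. Then $2\langle a_j,h\rangle=-\|h\|^2$, and $\langle a_i,h\rangle=-\langle h_i,a_j\rangle-\langle h_i,h\rangle$ for $i<j$. Taylor's formula and (A.1) give
$$F_n(a_j+h)=F_n(a_j)-2\sum_{i<j}c^n_{ji}\langle h_i,a_j\rangle-\mathcal B_j(h,h)+O(\eta\|h\|)+o(\|h\|^2).$$
The first two terms do not depend on $h$. Compare $\tilde a_j$ with the normalized projection of $a_j$ onto $\{\tilde a_1,\dots,\tilde a_{j-1}\}^\perp$, for which $\|h\|_\rho=O(\eta)$. By optimality and (C2),
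$$\mathcal B_j(h_j,h_j)\le O(\epsilon_n+\eta^2+\eta\|h_j\|)+o(\|h_j\|^2).$$
By (A.2), $h_j$ lies within $O(\eta)+o(\|h_j\|)$ of $W_j$ in $\mathcal H_\rho$. Hence $\mathcal B_j(h_j,h_j)\ge(c/2)\|h_j\|_\rho^2-O(\eta^2)$. It follows that $\|h_j\|_\rho=O(\sqrt{\epsilon_n}+\eta)$, and induction proves (i).

(ii) By (C2), $\Delta_n=f_n(a_k+h_k)-f_n(a_k)+O(\epsilon_n)$. Expand, using $2\langle a_k,h_k\rangle=-\|h_k\|^2=O(\epsilon_n)$.

(iii) Let $2d_j$ be the gradient at $\tilde a_j$ of $\alpha\mapsto\Upsilon_n(\epsilon_n,\alpha,\langle x^{(n)},\alpha\rangle)-f_n(\alpha)$. Since $\partial_y\Upsilon_n$ vanishes at $\epsilon=0$, (C3) gives $d_j=\epsilon_ne_j+o(\delta_n)$.

The Lagrange condition for $\tilde a_j$ is (A.1) with $\tilde a_i$ in place of $a_i$ and with $\langle d_j,v\rangle$ added on the left. Its multipliers also tend to $c_{ji}$. For $v\in W_j$, let $v'$ be its projection onto $\{a_1,\dots,a_j\}^\perp$, so that $\|v'-v\|_\rho=o(1)\|v\|$. Subtracting the two conditions at $v'$ gives
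$$\mathcal B_j(h_j,v)=\Big\langle d_j-\sum_{i<j}c_{ji}h_i,\,v\Big\rangle+o\Big(\delta_n+\sum_{i\le j}\|h_i\|_\rho\Big)\|v\|_\rho .$$
Together with (A.2), this is system (2) up to small errors. By coercivity,
$$h_j=\epsilon_nU_j(e_1,\dots,e_j)+o\Big(\delta_n+\sum_{i\le m}\|h_i\|_\rho\Big).$$
Summing over $j\le m$ shows that $\sum_{i\le m}\|h_i\|_\rho=O(\delta_n)$, which proves (iii). □

### A.2. Proofs of Theorems 3.1 and 3.2

For Theorem 3.1, apply Lemma A.1(iii) with $P_n=P$, $x^{(n)}=x$ and $m=k$. This gives the influence function of $\phi_k$, which is orthogonal to $\phi_k$ by (2). The chain rule then gives (3).

For Theorem 3.2, Lemma A.1(i) and (ii) show that $b_k(\epsilon_n;P_n)=O(\sqrt{\epsilon_n})$ in all cases. If $r_k=0$, this improves to $o(\sqrt{\epsilon_n})$, and to $O(\epsilon_n)$ when $P_n=P$. Together with (3), this proves (a).

Now let $r_k\ne0$. We define an index $m$ and vectors $\zeta_1,\dots,\zeta_m$.

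* If $r_k\notin\operatorname{span}(\phi_1,\dots,\phi_k)$, put $m=k$, $\zeta_k=r_k$ and $\zeta_j=0$ for $j<k$.
* Otherwise $r_k=\sum_{j\le m}\theta_j\phi_j$ with $m<k$ and $\theta_m\ne0$. Put $\zeta_j=-\theta_j\phi_k$.

In both cases, (2) and (A.2) give
$$\langle r_k,u_k\rangle=\sum_{j\le m}\langle\zeta_j,u_j\rangle=:\ell(e_1,\dots,e_m),\qquad \Delta_n=2\sum_{j\le m}\langle\zeta_j,h_j\rangle+o(\sqrt{\epsilon_n}).\tag{A.3}$$

Let $z\ne0$ be the projection of $\zeta_m$ onto $\{\phi_1,\dots,\phi_m\}^\perp$. The vector $w=U_m(0,\dots,0,z)$ lies in $W_m$. It is non-zero, because $W_m$ is dense in that orthogonal complement. Therefore
$$\ell(0,\dots,0,z)=\langle z,w\rangle=\mathcal B_m(w,w)>0.$$
For $y\in\mathbb R^m$, define the continuous function
$$\Theta(y)=\ell\big(\partial_yI(\phi_1,y_1)z,\dots,\partial_yI(\phi_m,y_m)z\big).$$
Since $I(\phi_m,\cdot)$ is bounded and not constant, its derivative is not constant. Hence $\Theta(y^*)\ne0$ for some $y^*$. At $x=\sum_{j\le m}y_j^*\phi_j+tz$, formula (3) equals $t\,\Theta(y^*)+O(1)$, so the influence function is unbounded.

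For the lower bound, let $z^{(n)}\to z$ be the projection of $z$ onto $\{a_1,\dots,a_m\}^\perp$, and take
$$x^{(n)}=\sum_{j\le m}y_j^*a_j+\tau\,\epsilon_n^{-1/2}z^{(n)} .$$
By Lemma A.1(i), $\limsup|\langle x^{(n)},\tilde a_j\rangle-y_j^*|\le K\tau$ for $j\le m$, with $K$ independent of $\tau$. Fix $\tau>0$ so small that $|\Theta(y)|\ge|\Theta(y^*)|/2$ whenever $\|y-y^*\|_\infty\le K\tau$.

Every subsequence has a further subsequence along which these $m$ inner products converge to such a $y$. Along it, Lemma A.1(iii) and (A.3) give $\Delta_n/\sqrt{\epsilon_n}\to\tau\Theta(y)$. Thus
$$\liminf b_k(\epsilon_n;P_n)/\sqrt{\epsilon_n}\ge\tau|\Theta(y^*)|/2>0 .$$
Taking $P_n=P$ proves (b). □

### A.3. Proof of Theorem 3.3

If (b) holds, the directions at $P_A$ are eigenvectors of $A\Gamma A^*$, so $r_k=0$ and (a) follows. The last assertion follows from Theorem 3.2. Assume now (a).

*Step 1: constructing directions.* For every finite-dimensional proper subspace $V$, there is $\beta\ne0$ with $N(\beta)\perp V$. Indeed, take $z\notin V$ and minimize the coercive function $f$ over $z+V$.

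Let $\beta,\xi\ne0$ satisfy $\langle N(\beta),\xi\rangle=0$. Start from $\beta_{k-1}=\beta$ and $\beta_k=\xi$, and apply the preceding fact backwards. After normalization we obtain $\beta_1,\dots,\beta_k$ with
$$f(\beta_j)=1,\qquad\langle N(\beta_j),\beta_l\rangle=0\quad(j<l).$$
The matrix $(\langle N(\beta_j),\beta_l\rangle)$ is triangular with unit diagonal. Hence $\mathcal H=\operatorname{span}(\beta_1,\dots,\beta_k)\oplus W$, where $W=\bigcap_jN(\beta_j)^\perp$.

Put $V_j=\operatorname{span}(\beta_{j+1},\dots,\beta_k)\oplus W$, so that $N(\beta_j)\perp V_j$. There is a constant $C$ such that
$$f(s\beta_j+v)\le s^2+C\|v\|^2\qquad(s\in\mathbb R,\ v\in V_j).$$
This follows from Taylor's formula when $\|v\|/|s|$ is small, and from homogeneity and boundedness on the unit ball otherwise.

For $t_j>0$, define an equivalent Hilbert norm by
$$\Big|\sum_js_jt_j\beta_j+w\Big|^2=\sum_js_j^2+\|w\|^2\qquad(w\in W).$$
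Its restriction to $V_j$ involves only $t_{j+1},\dots,t_k$. We can therefore choose $t_k,\dots,t_1$ in turn so that $C\|v\|^2\le t_j^2|v|^2/2$ on $V_j$. Then
$$f(st_j\beta_j+v)\le t_j^2(s^2+|v|^2)-t_j^2|v|^2/2\qquad(v\in V_j).$$
Take an invertible $A$ with $|A^*\alpha|=\|\alpha\|$. The last inequality says that $P_A$ is $k$-regular, with directions given by $A^*\phi_j=t_j\beta_j$. By (a) and Theorem 3.2,
$$0=\langle r_k,\phi_{k-1}\rangle=t_kt_{k-1}\langle N(\beta_k),\beta_{k-1}\rangle.$$
We have proved that
$$\langle N(\beta),\xi\rangle=0\ \Longrightarrow\ \langle N(\xi),\beta\rangle=0.\tag{A.4}$$

*Step 2: $f$ is quadratic.* Fix $\beta\ne0$ and $0\ne\xi\in N(\beta)^\perp$. The gradient of $(\beta,\xi)\mapsto\langle N(\beta),\xi\rangle$ is $(H(\beta)\xi,N(\beta))\ne0$. By (A.4), $\langle N(\xi),\beta\rangle$ vanishes on the zero set of this function, so its gradient is a multiple of that one. In particular, $N(\xi)=\theta H(\beta)\xi$ for some scalar $\theta$.

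Put $q(\xi)=\langle H(\beta)\xi,\xi\rangle$. Pairing with $\xi$ gives $f(\xi)=\theta q(\xi)$. Hence $q(\xi)\ne0$ and $q(\xi)N(\xi)=f(\xi)H(\beta)\xi$, which says that $\nabla(q/f)(\xi)=0$.

Since $\dim\mathcal H\ge3$, the set $N(\beta)^\perp\setminus\{0\}$ is connected. So $f$ is a constant multiple of $q$ on $N(\beta)^\perp$. By Step 1, every plane lies in such a hyperplane. Thus the continuous function $f$ satisfies the parallelogram law, and polarization gives (b). □

### A.4. Proofs of Lemma 4.1 and Theorem 4.3

Let $G(\alpha)=\mathbb E\chi(\langle\alpha,X\rangle)$. By dominated convergence, $G$ is weakly sequentially continuous and $C^2$ off the origin. In the second case of the lemma, differentiability uses the boundedness of $y\chi'(y)$ and $y^2\chi''(y)$.

For $\alpha\ne0$, the map $t\mapsto G(t\alpha)$ rises from 0 to 1 on $(0,\infty)$, with positive derivative wherever it is below 1. So for $\epsilon<1/2$, $s=\Upsilon(\epsilon,\alpha,y)^{1/2}$ is the unique root of
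$$(1-\epsilon)G(\alpha/s)+\epsilon\chi(y/s)=1/2,\tag{A.5}$$
and the derivative in $s$ is negative there. For $\alpha=0$, the left side is below $1/2$ and the scale is zero.

By monotonicity, pointwise convergence in $s$ of such left sides implies convergence of the scales. Applied to weakly convergent $\alpha_n$, this proves (A1). With $\epsilon_n\to0$, arbitrary $y_n$ and weak compactness of the ball, it proves the first part of (A2). At the root we have $|G(\alpha/s)-1/2|\le\epsilon$, so the mean value theorem gives the second part.

The implicit function theorem gives (A3), with
$$I(\alpha,y)=\frac{2f(\alpha)}{D(\alpha)}\Big\{\chi\Big(\frac y{\sqrt{f(\alpha)}}\Big)-\frac12\Big\},\qquad D(\alpha)=\mathbb E[Z_\alpha\chi'(Z_\alpha)]>0,\qquad Z_\alpha=\frac{\langle\alpha,X\rangle}{\sqrt{f(\alpha)}} .$$
This proves Lemma 4.1.

For Theorem 4.3, let $P_n$ be the empirical law and $\epsilon_n=1/(n+1)$. The sample scales are weakly upper semicontinuous, so the maxima are attained.

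The strong law holds uniformly over any pointwise equicontinuous class with a continuous integrable envelope [14]. Apply this to $x\mapsto\chi^{(i)}(\langle\alpha,x\rangle)\langle u,x\rangle^i$, for $i=0,1,2$ and bounded $\alpha,u$. Almost surely, the empirical version of $G$ and its first two derivatives converge uniformly on balls.

The three arguments just applied to (A.5) now give (C1), (C2) and (C3), respectively. Appendix A.2 proved the required bounds for every such sequence $P_n$. □

### A.5. Proof of Theorem 4.1

Write $\psi=\phi_1$, $r=r_1$, $\lambda=\lambda(\rho)$ and $\mathcal B=\mathcal B_1$. By continuity, $\mu_1-\mu_2$ is bounded below on $[0,\rho_0]$. Put
$$R^2=\max_{0\ne h\in W_1}\frac{\langle r,h\rangle^2}{\mathcal B(h,h)}=\sum_{j\ge2}\frac{\langle r,\phi_j\rangle^2}{\mu_1-\mu_j}.$$

*Step 1: the smoothing bias.* For $\rho>0$, $\psi$ is the leading eigenvector of the form $tf-L$, where $t=1/\rho$. A simple isolated eigenpair depends analytically on a bounded linear perturbation [10, Chapter VII]. Differentiating the eigenvalue equation gives
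$$\frac{d\psi}{dt}=\rho\sum_{j\ge2}\frac{\langle r,\phi_j\rangle}{\mu_1-\mu_j}\phi_j.$$
Consequently
$$\rho\lambda'(\rho)=-2R^2,\qquad\kappa(\rho)=2R\sqrt{\gamma\lambda}.\tag{A.6}$$
Since $\mu_1\le\lambda(\rho)\le\lambda(0)$, the function $\lambda$ is continuous at zero, and (5) follows. Also $\lambda\ge\lambda(\rho_0)>0$. All estimates below are uniform in $\rho$ and $x$.

*Step 2: the contaminated criterion.* Let $J=2\,\mathrm{IF}_0$, a positive multiple of $\chi-1/2$. Then $S^2(\epsilon,t):=\sigma_R^2((1-\epsilon)F_0+\epsilon\delta_t)=1+\epsilon J(t)+O(\epsilon^2)$. This is uniform in $t$, because $S$ does not depend on $t$ for $|t|\ge2c_\chi$ and small $\epsilon$. The definition of $\gamma$ gives
$$0\le J(t)-J(st)\le2\gamma\log(1/s)\qquad(0<s\le1).\tag{A.7}$$

The contaminated criterion is $f(\alpha)S^2(\epsilon,\langle x,\alpha\rangle/\sqrt{f(\alpha)})-\rho L(\alpha)$. On the unit sphere it differs from $F$ by $O(\epsilon)$. For $\alpha=(\psi+h)/\|\psi+h\|$ with $h\in W_1$, we have $F(\alpha)=\mu_1-\mathcal B(h,h)/(1+\|h\|^2)$. By the gap condition, every maximizer therefore has this form with $\mathcal B(h,h)\le M\epsilon$, where we may take $M\ge\gamma\lambda(0)$.

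On this set, $\|h\|^2=O(\epsilon)$ and $f(\psi+h)=\lambda+2\langle r,h\rangle+O(\epsilon)$. By (A.7), the criterion equals $\mu_1+\epsilon\{\Xi(h)+O(\sqrt\epsilon)\}$, where
$$\Xi(h)=\lambda J\big(\langle x,\psi+h\rangle/\sqrt\lambda\big)-\mathcal B(h,h)/\epsilon .$$
At a maximizer,
$$\lambda_1(P_{x,\epsilon})-\lambda=2\langle r,h\rangle+O(\epsilon).\tag{A.8}$$

*Step 3: the upper bound.* Compare a maximizer $h$ with $\pm sh$, for $0<s<1$. One of the two signs gives $|\langle x,\psi\pm sh\rangle|\ge s|\langle x,\psi+h\rangle|$. By (A.7),
$$(1-s^2)\,\mathcal B(h,h)/\epsilon\le2\gamma\lambda\log(1/s)+O(\sqrt\epsilon).$$
Taking $s=1-\epsilon^{1/4}$ gives $\mathcal B(h,h)\le\{1+o(1)\}\gamma\lambda\epsilon$. Hence $2|\langle r,h\rangle|\le\{1+o(1)\}\kappa(\rho)\sqrt\epsilon$.

*Step 4: the lower bound.* We may assume $R>0$. Choose $t_*\in(0,c_\chi)$ with $t_*J'(t_*)=2\gamma$, and put $\Omega(t)=J(t)-\gamma t^2/t_*^2$. Then $\Omega'(t_*)=0$. By the concavity assumption, $t_*$ is the unique maximizer of $\Omega$ on $[0,\infty)$. Also $\Omega(t)\to-\infty$.

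Take $x=t_*r/(R\sqrt{\gamma\epsilon})$, which is orthogonal to $\psi$, and put $t=|\langle x,h\rangle|/\sqrt\lambda$. By the definition of $R$,
$$\mathcal B(h,h)/\epsilon\ge\gamma\lambda t^2/t_*^2,$$
with equality along a line in $W_1$. So $\Xi(h)\le\lambda\Omega(t)$, and the value $\lambda\Omega(t_*)$ is attained at some $h$ with $\mathcal B(h,h)=\gamma\lambda\epsilon\le M\epsilon$.

Every maximizer of the criterion therefore satisfies $\Omega(t)\ge\Omega(t_*)-O(\sqrt\epsilon)$, so $t\to t_*$. This says that $2|\langle r,h\rangle|=\{1+o(1)\}\kappa(\rho)\sqrt\epsilon$. With (A.8), the first part of (4) follows.

For the second part, it remains to show that $b_1$ is at least a constant times $\epsilon$. Take $x=0$, which multiplies $f$ by $S^2(\epsilon,0)<1$. Adding the optimality inequalities for $\psi$ and for the new maximizer $\alpha$ gives $f(\alpha)\le\lambda$. Thus $b_1\ge\lambda\{1-S^2(\epsilon,0)\}$, and $J(0)<0$ completes the proof. □

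### A.6. Proof of Proposition 4.1

By (4) and (A.6), it suffices to prove $R\asymp\rho^{5/8}$ as $\rho\to0$. The leading eigenfunction of $\Gamma$ is $\phi(t)=\sqrt2\sin\omega t$, with $\omega=\pi/2$. Write $\psi=a\phi+w$ with $w\perp\phi$ and $a\ge0$. Then $\lambda(0)-\lambda\asymp\|w\|^2$, so $a\to1$.

For $v\in H^2(0,1)$ orthogonal to $\phi$ and small $\rho$, we have $\mathcal B(v,v)\asymp\|v\|_\rho^2$. The equation $\mathcal B(\psi,v)=0$ and integration by parts give
$$\mathcal B(w,v)=-a\rho\lceil\phi,v\rceil=\sqrt2\,a\rho\,\omega^2\{v'(1)+\omega v(0)\}.\tag{A.9}$$
The Sobolev inequality on intervals of length $l\le1$ gives $|v'(1)|+|v(0)|\le C(l^{-3/2}\|v\|+l^{1/2}\|v''\|)$. Taking $v=w$ and $l=\theta\rho^{1/4}$, with $0<\theta\le1$, we get
$$\|w\|_\rho^2\le C\rho^{5/8}\big(\theta^{-3/2}\|w\|+\theta^{1/2}\|w\|_\rho\big).\tag{A.10}$$
In particular, $\|w\|_\rho=O(\rho^{5/8})$.

Next let $l=\rho^{1/4}$, and let $v_0$ be smooth on $[0,\infty)$, supported in $[0,1/2]$, with $v_0'(0)=1$. Let $v$ be the projection of $v_0((1-t)/l)$ onto $\phi^\perp$. Then $\|v\|_\rho=O(l^{1/2})$, $v'(1)=-1/l$ and $v(0)=0$. So (A.9) gives $\|w\|_\rho\asymp\rho^{5/8}$. A small fixed $\theta$ in (A.10) now gives $\|w\|\asymp\rho^{5/8}$.

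Since $r=(\Gamma-\lambda(0))w+(\lambda(0)-\lambda)\psi$, we have $R=O(\|r\|)=O(\rho^{5/8})$. For the reverse bound, take $h=\phi-a\psi=\|w\|^2\phi-aw\in W_1$. Then
$$\langle r,h\rangle=a\{\lambda(0)-\lambda\}\asymp\rho^{5/4},\qquad\mathcal B(h,h)=O(\rho^{5/4}).$$
Hence $R\asymp\rho^{5/8}$. □

### A.7. Proof of Theorem 4.2

Ellipticity makes every squared scale quadratic, so it implies (a). Conversely, assume (a) for every $M$-scale. By Theorem 3.3, the squared scale $f_\chi$ is a positive definite quadratic form for every score $\chi$.

Fix $\chi$, with $Z_\alpha$ and $D$ as in A.4. For a bounded even Borel function $g$, put
$$q_g(\alpha)=f_\chi(\alpha)\,\mathbb Eg(Z_\alpha)/D(\alpha).$$
Let $\mathcal V$ be the set of $g$ for which $q_g$ is a quadratic form on every plane. This linear space is closed under bounded pointwise limits.

If $\tilde\chi$ is a score, so is $(1-t)\chi+t\tilde\chi$. The derivative of its squared scale at $t=0$ is $2q_{\tilde\chi-1/2}$, so $\tilde\chi-1/2\in\mathcal V$. The limits $\tilde\chi(\cdot/n)\to0$ and $\tilde\chi^n\to\mathbf 1\{|y|\ge c_{\tilde\chi}\}$ show that $\mathcal V$ contains the constants and all such indicators. By the monotone class theorem, it contains every bounded even Borel function.

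Apply this to $g=1$ and to the real and imaginary parts of $|y|^{it}$. Along any line $\alpha=\alpha_0+s\alpha_1$ that avoids the origin,
$$\mathbb E|Z_\alpha|^{it}=f_\chi(\alpha)^{-it/2}\,\mathbb E|\langle\alpha,X\rangle|^{it}$$
is then a rational function of $s$. For small $t\ne0$, it does not vanish near $s=0$.

Dividing the expressions for two scores shows that $(f_\chi/f_{\tilde\chi})^{it/2}$ agrees with a rational function near $s=0$. The logarithmic derivative of a rational function has integer residues. Here the residues are $it/2$ times the orders of the complex zeros and poles of $f_\chi/f_{\tilde\chi}$. So there are none, and the ratio is constant. Thus all the forms $f_\chi$ are proportional.

Repeat the argument with $\mathcal V$ defined as the set of $g$ for which $q_g$ is a constant multiple of $f_\chi$. It shows that $\mathbb Eg(Z_\alpha)/D(\alpha)$ does not depend on $\alpha$, for every bounded even Borel $g$. Taking $g=1$ shows that $D$ is constant. By symmetry, the law of $Z_\alpha$ does not depend on $\alpha$.

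Hence $f_\chi$ is a multiple of the covariance form, and the characteristic function of $X$ depends on $\alpha$ only through it. That is, $P$ is elliptical. □
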